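# Data Readiness for Insert-Only Procedures: Reduction to Entailment and Tower-Completeness for Guarded Tgds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data-readiness problem of Chirkova, Doyle and Reutter asks whether black-box procedures, known only by their scopes and their pre- and postconditions, can be assembled into a workflow all of whose outcomes satisfy a goal. For procedures that only insert tuples and are specified by tuple-generating dependencies (tgds), they proved the problem undecidable. They proved it decidable when each procedure has acyclic, full tgds and no precondition. We study insert-only procedures with arbitrary tgds and with preconditions. Their workflows can create unboundedly many values, and one step can invalidate what an earlier step guaranteed.

We show that a finite, computable set of workflow templates, depending only on the number of procedures, contains a solution whenever one exists. Consequently, over unrestricted instances, readiness for first-order preconditions and goals reduces to finitely many entailment tests. Over finite instances, we prove that readiness is decidable and Tower-complete when postconditions are frontier-guarded tgds, and preconditions and goals are dependencies or guarded-negation sentences. Without preconditions this problem is 2Exptime-complete. It is in polynomial time for fixed procedures and goals if the preconditions and goals are dependencies or conjunctive queries.

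## 1 Introduction

Data are often prepared for a task by chaining tools that the user can run but cannot inspect. Chirkova, Doyle and Reutter [6] describe such a tool by the relations it may change, the conditions it requires and the conditions it ensures. Their central question, *data readiness*, is whether some sequence of the available tools is certain to produce data with a desired property.

Their positive results give up two features of the model. Procedures have no preconditions on the data, and postconditions have no existential quantifiers, so that they never call for new values. The decision procedures then count configurations over a bounded set of values. With both features present, there is no such bound.

**Motivating example:** A clinic has three tools, each of which may insert arbitrary tuples into the relations on the right-hand side of its postcondition.

- $P_{\rm assign}$ ensures $\mathit{Patient}(x)\to\exists y\,(\mathit{Treats}(y,x)\wedge \mathit{Doctor}(y))$.
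- $P_{\rm enrol}$ ensures $\mathit{Doctor}(x)\to \mathit{Patient}(x)$.
- $P_{\rm bill}$ requires that every patient be treated by someone, and ensures $\mathit{Treats}(y,x)\to \mathit{Billed}(x)$.

Suppose the database holds one patient, and we want some doctor to be billed. The sequence $P_{\rm assign}P_{\rm enrol}P_{\rm bill}$ fails, because enrolment destroys the precondition of billing. Running $P_{\rm assign}$ a second time, just before billing, repairs it. In contrast, no sequence ensures that all patients and all doctors are billed: the last run of $P_{\rm assign}$ may add a doctor whom nobody treats. Longer sequences keep producing new people and new guarantees. When can a search for a workflow stop?

### 1.1 Contributions

We consider *insert-only* procedures. These are the safe-scope procedures of [6], extended with preconditions and with cyclic tgds.

- **Finitely many templates suffice** (Theorem 1). A template is a workflow with nested loops. For $k$ procedures there is a computable finite set of templates that solves every solvable readiness problem. The set does not depend on the data, the goal or the specifications. Moreover, the correct workflows always form a regular language (Theorem 2).
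- **Readiness reduces to entailment** (Theorem 3). This holds for all first-order preconditions and goals when infinite instances are allowed. For finite instances, acyclic procedures, and dependencies as conditions, readiness inherits decidability and polynomial data complexity from query answering, for any class of tgds with a simple closure property (Theorem 4).
- **The guarded case is Tower-complete** (Theorems 5 and 6). The upper bound covers frontier-guarded postconditions, with dependencies and guarded-negation sentences as preconditions and goals. The lower bound needs only acyclic procedures with guarded tgds, relations of arity at most two, and full tgds as preconditions. Without preconditions the problem is 2Exptime-complete.

The lower bound shows that the templates must have non-elementary size. The insert-only assumption is also needed: the guarded case becomes undecidable if unary relations may be overwritten (Proposition 2). Finally, for frontier-guarded procedures we decide readiness for constraints when schemas can grow (Theorem 7). Constraints under changing schemas were left for future work in [6].

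**Structure of the Exposition.** Section 3 studies workflows as words, and Section 4 gives the reduction to entailment. Section 5 treats guarded tgds and Section 6 dynamic schemas. Full proofs are in the appendix.

### 1.2 Related Work

**Data readiness:** The framework is developed in [6–8], and our comparisons refer to [6]. For safe-scope procedures with full tgds, that paper places readiness in N2Exptime for constraints and in NExptime for queries. We know of no earlier decidability result for this problem that allows both data preconditions and unbounded creation of values. We borrow from [6] the device of splitting cyclic rules between two acyclic procedures.

**Workflows:** Verification of data-centric processes typically obtains decidability by bounding the number of values in a run or a state [2]. For service composition with new values, plan existence is undecidable even in a restricted setting [13]. We assume no bound on values. Instead we exploit the fact that a black box may insert more than it has to.

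**Orders on words:** We use Higman's lemma [12], the description of subword ideals [11], and the Valk–Jantzen argument [19] as generalized in [10]. The mirror image of our order on workflows appears in [16]. These tools give Theorem 2. Theorem 1 needs a different argument, since every step of a template must keep its precondition.

**Lower bounds:** Nested yardsticks go back to Stockmeyer [18] and complementary counters to Lipton [15]. Lazić and Totzke [14] obtain a tower by combining counters with recursion. Our counters are the times at which facts become certain.

## 2 Preliminaries

### 2.1 Instances and Constraints

Instances are finite unless we call them *unrestricted*. All sentences are first-order and domain independent. Only sentences that describe the input may mention constants.

A *tgd* has the form $\phi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$, where the body $\phi$ and the head $\psi$ are conjunctions of atoms. An *egd* has the form $\phi(\bar x)\to x=x'$. A tgd is *full* if $\bar z$ is empty. It is *guarded* if one body atom contains all body variables, and *frontier-guarded* if one body atom contains all variables shared with the head. A set of tgds is *acyclic* if the graph with edges from body relations to head relations is acyclic. A *dependency condition* is a conjunction of tgds, egds and boolean conjunctive queries (CQs).

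The *guarded-negation fragment* (GNFO) is built from atoms and equalities using $\wedge$, $\vee$, $\exists$, and $\beta\wedge\neg\phi$, where $\beta$ is an atom or equality containing the free variables of $\phi$. It expresses boolean CQs and frontier-guarded tgds. We use the following results.

**Fact 1.**

(a) Every satisfiable GNFO sentence, with constants allowed, has a finite model, and satisfiability is in 2Exptime ([4]; see [3, Theorem 2.2]).

(b) Entailment of a boolean CQ by an instance and guarded tgds is 2Exptime-hard [5].

(c) Certain answers to a fixed CQ are computable in polynomial time under a fixed set of tgds that is frontier-guarded [1] or weakly acyclic [9].

Let $\mathrm{tower}(0)=1$ and $\mathrm{tower}(n+1)=2^{\mathrm{tower}(n)}$. The class Tower consists of the problems decidable in time $\mathrm{tower}(e(n))$ for some elementary function $e$. Hardness is under elementary reductions [17].

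### 2.2 Procedures and Workflows

**Definition 1.** An *insert-only procedure* $P$ consists of a sentence $\mathcal C_{\rm in}(P)$, its precondition, and a finite set $\mathcal C_{\rm out}(P)$ of tgds, its postcondition. Its scope $\mathit{Scope}(P)$ is the set of relations in the heads of these tgds. An instance $J$ is an *outcome* of $P$ on $I$ if

1. $I\subseteq J$;
2. $I$ and $J$ agree on each relation outside $\mathit{Scope}(P)$; and
3. $J\models\mathcal C_{\rm out}(P)$.

We call $P$ *acyclic* if $\mathcal C_{\rm out}(P)$ is acyclic.

Acyclic procedures without preconditions are the safe-scope procedures of [6]. We read condition 2 relation by relation, as the scoped knowledge bases of [6] do. An outcome always exists, since one can fill the relations in scope with all tuples over the active domain.

A *workflow* is a word $w=P_1\cdots P_n$ over a finite set $\Pi$ of procedures, and $\mathit{Scope}(w)$ is the union of the scopes of its letters. A *run* of $w$ from $I$ is a sequence $I=J_0,\dots,J_n$ in which $J_i$ is an outcome of $P_i$ on $J_{i-1}$. We write $\mathit{out}_w(I)$ for the set of last instances of such runs.

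**Definition 2.** Fix a set $\mathcal I$ of input instances. A workflow $w$ *guarantees* a sentence $\gamma$ if $\gamma$ holds throughout $\mathit{out}_w(I)$ for every $I\in\mathcal I$. It is *correct* for a goal $\alpha$ if it guarantees $\alpha$ and, for each prefix $uP$ of $w$, the workflow $u$ guarantees $\mathcal C_{\rm in}(P)$.

> **Data Readiness**
>
> **Input:** An instance $I$, a set $\Pi$ of procedures, and a goal $\alpha$;
>
> **Question:** With $\mathcal I=\{I\}$, is some workflow over $\Pi$ correct for $\alpha$?

Without preconditions this is the problem of [6]. With preconditions we also demand guaranteed applicability, so that a goal cannot hold merely because a procedure refuses to run.

We also allow $\mathcal I$ to be the set of models of a sentence $\kappa$. One workflow must then serve all these inputs. A single instance $I$ is described by a GNFO sentence that lists its facts, declares its values distinct, and states $\forall\bar x\,(R(\bar x)\to\bigvee_{\bar c\in R^I}\bar x=\bar c)$ for each $R$.

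## 3 The structure of correct workflows

This section applies to both finite and unrestricted instances, and to arbitrary $\mathcal I$.

### 3.1 An Order on Workflows

Adding a step to a workflow can destroy a guarantee, as in the motivating example. It cannot do so if the same procedure runs again later, because the later run could have made the same insertions.

**Lemma 1.** If $I\subseteq I'$ and the two instances agree outside $\mathit{Scope}(w)$, then $\mathit{out}_w(I')\subseteq\mathit{out}_w(I)$.

Let $\preceq$ be the least preorder on words such that $xy\preceq xPy$ whenever $P$ occurs in $y$. By Lemma 1,

$$u\preceq v\quad\Longrightarrow\quad \mathit{out}_v(I)\subseteq \mathit{out}_u(I).\tag{1}$$

So $v$ guarantees everything that $u$ does. It need not be correct when $u$ is, since its extra steps have preconditions of their own.

### 3.2 Templates

**Definition 3.** *Templates* are built from the empty word and from letters by concatenation and by forming *loops* $\langle t\rangle$ of nonempty templates. For $N\ge1$, the workflow $t[N]$ is obtained by repeating the body of every loop $N$ times.

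For example, $(\langle P\langle Q\rangle\rangle R)[2]=PQQPQQR$. By induction on $t$ we have $t[N]\preceq t[N+1]$. Hence whatever $t[N]$ guarantees remains guaranteed for larger $N$.

**Theorem 1.** Given an alphabet $\Pi$ of $k$ letters, one can compute in time $\mathrm{tower}(O(k))$ a finite set $\mathcal T(\Pi)$ of templates with the following property. Interpret the letters as any insert-only procedures, and take any $\mathcal I$ and $\alpha$. If a correct workflow exists, then there is $t\in\mathcal T(\Pi)$ such that $t[N]$ is correct for all sufficiently large $N$.

The proof cuts a workflow into blocks that each contain every letter. By induction on $k$ there are finitely many kinds of blocks. Once two kinds have occurred consecutively, that pair can safely be used again later. This lets us replace the sequence of blocks by a bounded number of cycles.

The set of all solutions also has a finite description.

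**Theorem 2.** For any finite set of insert-only procedures and any $\mathcal I$ and $\alpha$, the correct workflows form a regular language. An automaton for it is computable if one can decide, given a template $s$ and a precondition or goal $\gamma$, whether some $s[N]$ guarantees $\gamma$.

## 4 Reducing readiness to entailment

### 4.1 Describing Runs and Loops

The runs of a fixed workflow $w=P_1\cdots P_n$ are described by tgds over copies of the schema. For each relation $R$, take an *initial symbol* $R_0$. Let $R_i$ be a new symbol if $R\in\mathit{Scope}(P_i)$, and the same symbol as $R_{i-1}$ otherwise. Write $\phi^{(i)}$ for $\phi$ with each $R$ replaced by $R_i$. Put

$$\Sigma_w=\bigcup_{i=1}^n\Big(\mathcal C_{\rm out}(P_i)^{(i)}\cup\{R_{i-1}(\bar x)\to R_i(\bar x): R\in\mathit{Scope}(P_i)\}\Big).$$

The models of $\Sigma_w$ are exactly the runs of $w$. So, both for finite and for unrestricted instances,

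$$w\text{ guarantees }\gamma\quad\Longleftrightarrow\quad\kappa^{(0)}\wedge\Sigma_w\models\gamma^{(n)}.\tag{2}$$

For $B\subseteq\Pi$, let $P_B$ be the procedure whose postcondition is the union of the postconditions in $B$. The *limit* $\hat s$ of a template $s$ is the workflow obtained by recursively replacing each loop $\langle t\rangle$ with $P_B\,\hat t$, where $B$ is the set of letters of $t$. The final copy $\hat t$ accounts for the guarantees that are lost during the last iteration.

**Proposition 1.** Over unrestricted instances, with inputs described by a sentence $\kappa$, some $s[N]$ guarantees $\gamma$ if and only if $\hat s$ guarantees $\gamma$.

### 4.2 The Reduction

A precondition inside a loop needs checking only in the first two iterations. Together with Theorem 1 and Proposition 1, this removes the search over workflows.

**Theorem 3.** Consider $k$ insert-only procedures, with first-order preconditions, goal and input description, over unrestricted instances. The existence of a correct workflow is equivalent to a positive boolean combination of entailments of the form (2), where each $w$ is the limit of a template and each $\gamma$ is a precondition or the goal. The templates and the shape of the combination depend only on $k$, and are computable in time $\mathrm{tower}(O(k))$.

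Call a class of sets of tgds *stable* if, whenever it contains the union of the postconditions in $\Pi$, it contains $\Sigma_w$ for every sequence $w$ of procedures $P_B$ with $B\subseteq\Pi$. The frontier-guarded sets form a stable class. So do the weakly acyclic sets, since erasing subscripts sends a cycle through a special edge to a closed walk through a special edge.

**Theorem 4.** Let $\mathbb C$ be a stable class. Consider Data Readiness over finite instances where each procedure is acyclic, the union of the postconditions is in $\mathbb C$, and the preconditions and goal are dependency conditions.

(a) If CQ answering under $\mathbb C$, over unrestricted models, is decidable, then so is this problem.

(b) If that CQ answering problem has polynomial data complexity, then readiness is in polynomial time for fixed $\Pi$ and $\alpha$.

## 5 The data-readiness problem for guarded tgds

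We now return to finite instances.

**Theorem 5.** Consider insert-only procedures with frontier-guarded postconditions. Let the preconditions and goal be conjunctions of tgds, egds and GNFO sentences, and let the input be an instance or a GNFO sentence.

(a) Readiness is in Tower, and an automaton for the correct workflows is computable.

(b) Without preconditions, readiness is 2Exptime-complete.

(c) If $\Pi$ and $\alpha$ are fixed, the preconditions and goal are dependency conditions, and the input is an instance, then readiness is in polynomial time.

The gap between (a) and (b) cannot be closed, even though a given workflow can be checked in 2Exptime.

**Theorem 6.** Data Readiness is Tower-hard. This holds when all relations have arity at most two, each procedure is acyclic with guarded postconditions, the preconditions are full tgds with one variable, and the goal is a CQ with one atom.

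In the proof, the workflow writes words into registers. A procedure that has a relation in scope may insert into it a fact whose consequences have not yet been drawn, and this acts as a reset. A precondition can check that certain subwords have been written since the reset. It can therefore reject a word that is too short, but not one that is too long.

We alternate two constructions. Given a "ruler" of length at most $L$, guarded rules compare words of length $L$. Given these comparisons, a binary counter stops the workflow from writing a ruler longer than $2^L$.

**Corollary 1.** The sizes of the templates in Theorem 1 cannot be bounded by an elementary function of $k$.

Indeed, testing all templates up to such a bound would solve the problem of Theorem 6 in elementary time.

The general model of [6] also lets a procedure *overwrite* a relation in its scope, that is, drop condition 1 of Definition 1 for that relation. Lemma 1 then fails, and so does decidability.

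**Proposition 2.** If unary relations may be overwritten, Data Readiness is undecidable for acyclic procedures with guarded postconditions, no preconditions, and a CQ as goal.

## 6 Procedures over dynamic schemas

Under the dynamic semantics of [6], an atom names some attributes of its relation and leaves the others unconstrained. An instance satisfies a condition only if its schema has all relations and attributes mentioned in it. A *structure constraint* demands only their presence. Structure constraints may occur in goals and in pre- and postconditions, and they do not contribute to the scope.

We use this semantics in the following form. An instance $J$ is a *dynamic outcome* of $P$ on $I$ if

1. the schema of $J$ extends that of $I$, and $J\models\mathcal C_{\rm out}(P)$;
2. each relation in scope keeps its attributes and its tuples; and
3. each other relation of $I$ is the projection of the corresponding relation of $J$.

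Because of condition 2, we count it as part of the precondition that the relations in scope exist and have the attributes that the postcondition mentions. A procedure whose postcondition has only structure constraints is a safe schema-alteration in the sense of [6].

**Theorem 7.** Under this semantics, Data Readiness is decidable, and in Tower, when postconditions consist of frontier-guarded tgds and structure constraints, and preconditions and goals consist of dependency conditions and structure constraints.

The proof treats attributes that will be added later as present from the start, with unknown values.

## 7 Conclusions

For insert-only black boxes, the search for a workflow can be separated from reasoning about data. The search is confined to finitely many templates, and what remains is entailment. For guarded tgds this gives an optimal algorithm, and preconditions raise the complexity from 2Exptime to Tower.

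We have not treated workflows that inspect the data before choosing the next procedure. It would also be useful to know which forms of deletion are compatible with a finite set of templates.

## A Proofs and Additional Results

**Remark.** A *subword* is a not necessarily contiguous subsequence. The order $\preceq$ is compatible with concatenation and relates only words with the same set of letters. By inserting letters one at a time we get:

$$\text{if }x\text{ is a subword of }x'\text{ and every letter of }x'\text{ occurs in }y\text{, then }xy\preceq x'y.\tag{3}$$

### A.1 Proof of Lemma 1

Let $I'=J_0,\dots,J_n$ be a run of $w=P_1\cdots P_n$. Let $K_i$ agree with $J_i$ on $\mathit{Scope}(P_1\cdots P_i)$ and with $I$ elsewhere. Then $K_0=I$ and $K_n=J_n$. Also $K_{i-1}\subseteq K_i$, with equality outside $\mathit{Scope}(P_i)$.

We have $K_i\subseteq J_i$, with equality on $\mathit{Scope}(P_i)$. So a match in $K_i$ of a body of $\mathcal C_{\rm out}(P_i)$ is a match in $J_i$, and the facts witnessing the head in $J_i$ belong to $K_i$. Thus $K_0,\dots,K_n$ is a run. ∎

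### A.2 Proof of Theorem 1

Write $w\sqsubseteq w'$ if $w\preceq w'$ and, for each prefix $u'P$ of $w'$, there is a prefix $uP$ of $w$ with $u\preceq u'$. This relation is a preorder and is compatible with concatenation. By (1), if $w$ is correct and $w\sqsubseteq w'$, then $w'$ is correct. It therefore suffices to construct $\mathcal T(\Pi)$ so that

> for each $w\in\Pi^*$ there is $t\in\mathcal T(\Pi)$ with $w\sqsubseteq t[N]$ for all large $N$.

We use induction on $|\Pi|$, starting from $\mathcal T(\emptyset)=\{\varepsilon\}$.

**Blocks.** A *tail* is a member of $\mathcal T(\Pi\setminus\{P\})$ for some $P\in\Pi$. A *block* is a template $sP$ with $s\in\mathcal T(\Pi\setminus\{P\})$ that contains every letter of $\Pi$. Let $V$ be the finite set of blocks.

Repeatedly remove from $w$ the shortest prefix containing every letter. This gives $w=v_1P_1\cdots v_mP_m\,r$, where the letters of $v_i$ are exactly $\Pi\setminus\{P_i\}$ and $r$ misses a letter. By induction there are a word $z\in V^m$ and a tail $\rho$ with $w\sqsubseteq z[N]\,\rho[N]$ for all large $N$. If $m=0$, the tail is the required template. Assume $m\ge1$.

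Say that $z'\in V^+$ *dominates* $z$ if

1. $z$ is a subword of $z'$, and they have the same first block and the same last block; and
2. for each prefix $x'bc$ of $z'$ with $b,c\in V$, there is a prefix $xbc$ of $z$ with $x$ a subword of $x'$.

In that case $z[N]\sqsubseteq z'[N]$. Indeed, the last block contains every letter, so condition 1 and (3) give $z[N]\preceq z'[N]$. A prefix of $z'[N]$ that ends in the first block is also a prefix of $z[N]$. Any other prefix has the form $x'[N]\,b[N]\,pP$, with $pP$ a prefix of the next block $c[N]$. Condition 2 supplies the prefix $x[N]\,b[N]\,pP$ of $z[N]$, and $x[N]\,b[N]\,p\preceq x'[N]\,b[N]\,p$ by (3).

**Cycles.** View $z$ as a walk in the complete directed graph on $V$, with self-loops. Cut it at the first traversal of each edge. This gives $z=z_1\cdots z_q$ with $q\le|V|^2+1$. Every edge used inside $z_i$ is the edge joining $z_j$ to $z_{j+1}$ for some $j<i$.

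Consider the graph of the vertices and edges used by $z_i$. The walk $z_i$ passes through its strongly connected components one after another. Suppose it enters a component $K$ at $e$ and leaves it at $f$. If $K$ has no edge, keep this one-vertex portion. Otherwise replace the portion by $c^Ny$. Here $c$ is a closed walk in $K$ from $e$ through all vertices of $K$, written without its final $e$, and $y$ is a simple path in $K$ from $e$ to $f$. We can take $|c|\le|K|^2$ and $|y|\le|K|$.

The resulting walk $z_i'$ has the same endpoints as $z_i$ and uses only edges of $z_i$. For $N\ge m$ it contains $z_i$ as a subword.

The word $z'=z_1'\cdots z_q'$ dominates $z$. Condition 1 is clear. For condition 2, take a prefix $x'bc$ whose displayed $b$ lies in $z_i'$. Then $bc$ is the edge joining $z_j$ to $z_{j+1}$ for some $j\le i$, and $z_1'\cdots z_j'$ is a prefix of $x'b$. Define $x$ by $xb=z_1\cdots z_j$. Then $xbc$ is a prefix of $z$, and $x$ is a subword of $x'$.

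**The set of templates.** Let $\mathcal T(\Pi)$ consist of all templates
$$y_0\langle c_1\rangle y_1\cdots\langle c_\ell\rangle y_\ell\,\rho,$$
where $\rho$ is a tail and the $y_i,c_i$ are words over $V$ of total length at most $2|V|^2(|V|^2+1)$. We have shown that this set has the required property. Its total size is at most exponential in a polynomial of the total size of the sets at the previous level. This gives the bound $\mathrm{tower}(O(k))$. ∎

### A.3 Proof of Theorem 2

Every word factors uniquely as $x_1P_1\cdots x_mP_m$, where the displayed letters are the last occurrences of its letters. Thus $x_i\in\{P_i,\dots,P_m\}^*$. An insertion allowed by $\preceq$ does not change the last occurrences. Together with (3), this shows that $u\preceq v$ exactly when both words have the same sequence $P_1,\dots,P_m$ and each factor $x_i$ of $u$ is a subword of the corresponding factor of $v$. By Higman's lemma, $\preceq$ is a well-quasi-order.

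The set $G_\gamma$ of workflows guaranteeing $\gamma$ is upward closed by (1). It is therefore the upward closure of a finite set, and is regular by the description of $\preceq$ just given. The correct workflows form the regular language
$$G_\alpha\setminus\bigcup_{P\in\Pi}\big(\Pi^*\setminus G_{\mathcal C_{\rm in}(P)}\big)\,P\,\Pi^*.$$

For effectiveness, we use the decomposition of downward-closed sets into ideals [11]. It shows that the complement of $G_\gamma$ is a finite union of sets $D=D_1P_1\cdots D_mP_m$, where each $D_i$ is a product of factors $B^*$ and $\{P,\varepsilon\}$ over $\{P_i,\dots,P_m\}$.

Given such a set $D$, form a template $s$ by replacing each $B^*$ with a loop listing $B$, and each $\{P,\varepsilon\}$ with $P$. All words $s[N]$ are in $D$, and every word of $D$ is below one of them. So the hypothesis lets us decide whether $D$ meets $G_\gamma$. Applied to templates without loops, it also decides membership in $G_\gamma$.

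Now enumerate words in $G_\gamma$ and sets $D$ disjoint from $G_\gamma$. Stop when these sets and the upward closures of these words cover $\Pi^*$, which is a decidable property of regular languages. This eventually happens, and the union of the upward closures is then $G_\gamma$. ∎

### A.4 Proof of Proposition 1

**Only if.** We show $\mathit{out}_{\hat s}(I)\subseteq\mathit{out}_{s[N]}(I)$ by induction on $s$. Only the case $s=\langle t\rangle$ needs an argument. Let $c=t[N]$, $H\in\mathit{out}_{P_B}(I)$ and $J\in\mathit{out}_{\hat t}(H)$.

Since $H$ satisfies all postconditions in $B$, we have $H\in\mathit{out}_{c^N}(H)$. Lemma 1 gives $H\in\mathit{out}_{c^N}(I)$. By induction $J\in\mathit{out}_c(H)$. So $J\in\mathit{out}_{c^{N+1}}(I)\subseteq\mathit{out}_{c^N}(I)$, using (1).

**If.** Suppose that for each $N$ there is a run of $s[N]$, over a domain $D_N$, from a model of $\kappa$ to a model of $\neg\gamma$. Fix a nonprincipal ultrafilter on the positive integers. For instances $I_N$ over the domains $D_N$, write $I^*$ for their ultraproduct. By Łoś's theorem, it suffices to prove the following for every template $s$:

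> if $J_N\in\mathit{out}_{s[N]}(I_N)$ for all $N$, by runs over $D_N$, then $J^*\in\mathit{out}_{\hat s}(I^*)$.

For a letter this is Łoś's theorem again. For a concatenation, take the ultraproduct of the intermediate instances.

Let $s=\langle t\rangle$. Let $H_N^j$ be the instance reached after $\min(j,N-1)$ copies of $t[N]$, and let $K_N=H_N^{N-1}$. Put $H=\bigcup_j(H^j)^*$. Then $I^*\subseteq H\subseteq K^*$, and all three agree outside $\mathit{Scope}(P_B)$.

Consider a match in $H$ of the body of a tgd of some $P\in B$. It lies in $(H^j)^*$ for some $j$. For $N\ge j+2$, copy number $j+1$ of $t[N]$ contains a step $P$. Its result satisfies the tgd and lies between $H_N^j$ and $H_N^{j+1}$. By Łoś's theorem, the head is witnessed in $(H^{j+1})^*\subseteq H$. Thus $H\in\mathit{out}_{P_B}(I^*)$.

The induction hypothesis, applied to the last copy of $t[N]$, gives $J^*\in\mathit{out}_{\hat t}(K^*)$. Since $\mathit{Scope}(\hat t)=\mathit{Scope}(P_B)$, Lemma 1 gives $J^*\in\mathit{out}_{\hat t}(H)$. ∎

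### A.5 Proof of Theorem 3

Define a finite set $\mathit{Pre}(t)$ of pairs, each a template and a letter:

$$\begin{aligned}
\mathit{Pre}(\varepsilon)&=\emptyset, & \mathit{Pre}(tt')&=\mathit{Pre}(t)\cup\{(ts,P):(s,P)\in\mathit{Pre}(t')\},\\
\mathit{Pre}(P)&=\{(\varepsilon,P)\}, & \mathit{Pre}(\langle t\rangle)&=\mathit{Pre}(t)\cup\{(ts,P):(s,P)\in\mathit{Pre}(t)\}.
\end{aligned}$$

For $N\ge2$, induction on $t$ gives two properties.

1. If $(s,P)\in\mathit{Pre}(t)$, then $s[N]P$ is a prefix of $t[N]$.
2. If $uP$ is a prefix of $t[N]$, then $s[N]\preceq u$ for some $(s,P)\in\mathit{Pre}(t)$.

The loop case of property 2 uses $c\preceq c^j$ for $j\ge1$.

These properties, (1) and Proposition 1 show that $t[N]$ is correct for all large $N$ if and only if
$$\hat t\text{ guarantees }\alpha,\quad\text{and}\quad \hat s\text{ guarantees }\mathcal C_{\rm in}(P)\text{ for all }(s,P)\in\mathit{Pre}(t).$$
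Each conjunct is an entailment by (2). Take the disjunction over $t\in\mathcal T(\Pi)$ and apply Theorem 1. The time bound follows because $\mathit{Pre}(t)$ has size at most exponential in $t$. ∎

### A.6 Proof of Theorem 4

Let $w$ be a sequence of $n$ procedures $P_B$, and let $\gamma$ be a tgd $\phi(\bar x)\to\exists\bar z\,\psi(\bar x,\bar z)$. We regard a boolean CQ as a tgd with empty body.

Consider maps $g$ from $\bar x$ to the values of $I$ together with $|\bar x|$ fixed new values. Call $g$ *admissible* if each atom of $g(\phi^{(n)})$ over an initial symbol is in $I^{(0)}$. Put $D_g=I^{(0)}\cup g(\phi^{(n)})$. Over unrestricted instances, $w$ guarantees $\gamma$ if and only if
$$D_g\cup\Sigma_w\models\exists\bar z\,\psi^{(n)}(g(\bar x),\bar z)\quad\text{for every admissible }g.$$

For necessity, initial symbols occur in no head of $\Sigma_w$. So the chase of $D_g$ is a run from $I$, and it is a universal model. For sufficiency, a run from $I$ with a match of $\phi^{(n)}$ is a model of some $D_g\cup\Sigma_w$, after renaming values outside $I$. In the same way, an egd is guaranteed exactly when every admissible $g$ identifies its two variables.

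If $w\in\Pi^*$, all its procedures are acyclic, and so is $\Sigma_w$. The chase is then finite. Hence the workflows over $\Pi$ guarantee the same dependency conditions over finite and over unrestricted instances, and Theorem 3 applies.

By stability, each of its tests reduces to finitely many CQ answering problems under $\mathbb C$. For fixed $\Pi$ and $\alpha$, the tests, their tgds and their queries are fixed, and there are polynomially many maps $g$. ∎

### A.7 Proof of Theorem 5

The set $\Sigma_w$ is frontier-guarded. The negation of a tgd or egd becomes a GNFO sentence when its leading existential variables are replaced by new constants. So the failure of (2) is a GNFO satisfiability problem of polynomial size. By Fact 1(a), entailment (2) is decidable in doubly exponential time, and has the same answer over finite and unrestricted instances.

Part (a) now follows from Theorem 3, Theorem 2 and Proposition 1. Part (c) follows from Fact 1(c) and the proof of Theorem 4, where acyclicity served only to identify the finite and unrestricted problems.

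For (b), let the last occurrences in a workflow $w$ be $P_1,\dots,P_m$, in this order. By (3), $w\preceq t[N]$ for large $N$, where
$$t=\langle P_1\cdots P_m\rangle P_1\langle P_2\cdots P_m\rangle P_2\cdots\langle P_m\rangle P_m.$$
Without preconditions it suffices to test whether the limit of one such template guarantees $\alpha$. There are exponentially many of them, each of polynomial size.

For hardness, take an instance $I$, guarded tgds $\Sigma$ and a boolean CQ $Q$. Let $P$ have the tgds of $\Sigma$ with each head relation $R$ replaced by a new relation $R'$. Let $P'$ have the tgds $R'(\bar x)\to R(\bar x)$. If $Q$ is derived in $N$ chase steps, then $(PP')^N$ guarantees it. Conversely, the chase along any workflow is an outcome. With primes erased, it maps homomorphically into every model of $I\cup\Sigma$. So readiness for $Q$ is equivalent to $I\cup\Sigma\models Q$, and Fact 1(b) applies. ∎

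### A.8 Proof of Theorem 6

Put $L_j=\mathrm{tower}(j)$. Given a Turing machine $M$ and a number $h$ in unary, it is Tower-hard to decide whether $M$ accepts the empty input within $L_h$ tape cells [17, §§2.3.2 and 3.1.1]. We first show that procedures simulate a kind of register program, and then write a program for this problem.

**Programs.** A *program* is a finite directed graph with distinct initial and final vertices $q_0$ and $q_f$. Each edge does nothing, resets a register, appends a letter to a register, or performs a test. A *history* is a path $e_1\cdots e_n$ from $q_0$. The content of a register is the word appended since its last reset, or since the start if there was none.

The *times* of a history are $0,\dots,n,\infty$. Let $r_X$ be the index of the last reset of $X$. Let $\mathrm{next}_{X,a}(t)$ be the least $i>t$ such that $e_i$ appends $a$ to $X$, or $\infty$ if there is none.

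A program comes with finitely many equations $F(x_1,\dots,x_m)=\tau_F$, one for each function symbol. Terms are built from parameters, $0$, $\min$, $\max$, the functions $\mathrm{next}_{X,a}$, and function symbols. All operations are monotone. We interpret the symbols by starting from the constant function $\infty$ and iterating the equations to their limit.

A *test* is a term $F(r_X,r_Y)$, and it *passes* if its value is finite. We require that $X$ and $Y$ be reset on every path leading to the test. A history is *legal* if each of its tests passes on the part preceding it.

**Lemma 2.** From a program one can compute, in polynomial time, a readiness problem of the form in Theorem 6 that has a solution exactly when some legal history reaches $q_f$.

*Proof.* Regard each test $\theta$ as the right-hand side of an additional equation without parameters. Use a unary relation $\mathit{Call}_F$ for each equation, written $\mathit{Call}_\theta$ for a test. Use a unary relation $A_\sigma$ for each parameter or subterm $\sigma$, with separate relations for separate equations, and a unary relation $T_X$ for each register. A subterm $\sigma$ of the equation for $F$ contributes these rules.

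| $\sigma$ | Rules |
|---|---|
| $0$ | $\mathit{Call}_F(u)\to A_\sigma(u)$ |
| $r_X$ | $T_X(u)\to A_\sigma(u)$ |
| $\min(\sigma_1,\sigma_2)$ | $A_{\sigma_i}(u)\to A_\sigma(u)$ for $i=1,2$ |
| $\max(\sigma_1,\sigma_2)$ | $A_{\sigma_1}(u)\wedge A_{\sigma_2}(u)\to A_\sigma(u)$ |
| $\mathrm{next}_{X,a}(\sigma_1)$ | $A_{\sigma_1}(u)\to A_\sigma(u)$ |

A call $\sigma=G(\sigma_1,\dots,\sigma_m)$, where $G$ has parameters $y_1,\dots,y_m$, contributes a binary relation $E_\sigma$ and the rules

$$\begin{aligned}
\mathit{Call}_F(u)&\to\exists v\,(E_\sigma(u,v)\wedge \mathit{Call}_G(v)),\\
E_\sigma(u,v)\wedge A_{\sigma_i}(u)&\to A_{y_i}(v)\qquad(1\le i\le m),\\
E_\sigma(u,v)\wedge A_{\tau_G}(v)&\to A_\sigma(u).
\end{aligned}$$

The rules for $\mathrm{next}_{X,a}$ are the *$(X,a)$-rules*. All other rules are *free*.

Given a history, define sets of facts $S_0\subseteq\dots\subseteq S_n$, using Skolem terms for new values. Fix a value $o$. The set $S_0$ is the closure of the facts $\mathit{Call}_\theta(o)$ under the free rules. To obtain $S_i$ from $S_{i-1}$:

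- add $T_X(o)$ if $i=r_X$;
- if $e_i$ appends $a$ to $X$, add the heads of the $(X,a)$-rules whose bodies hold in $S_{i-1}$;
- then close under the free rules.

The $E$-facts of $S_0$ form the unfolding of the equations into a tree of calls. The rules for each operation compute that operation on the times at which facts first appear. So, on the tree truncated at any finite depth, these times are the values given by the corresponding iterate of the equations. Every derivation uses a finite depth. Hence

$$\theta\text{ passes}\quad\Longleftrightarrow\quad A_\theta(o)\in S_n.\tag{4}$$

*The procedures.* Give each relation in the head of a rule a primed copy. The procedure $P_{\rm free}$ has the free rules with primed heads. The procedure $P_{\rm copy}$ has the tgds $R'(\bar x)\to R(\bar x)$. Neither has a precondition.

For each edge $e$ from $q$ to $q'$ there is a procedure $P_e$ with precondition $\mathit{Tok}(x)\to \mathit{At}_q(x)$ and postconditions
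$$\mathit{Never}(x)\to\mathit{Tok}(x),\qquad \mathit{Tok}(x)\to\mathit{At}_{q'}(x).$$
The relation $\mathit{Never}$ is always empty and serves only to put relations in scope. In addition:

- if $e$ resets $X$, then $P_e$ has the postcondition $\mathit{Never}(x)\to T_X(x)$;
- if $e$ appends $a$ to $X$, its postcondition includes the $(X,a)$-rules with primed heads;
- if $e$ tests $\theta=F(r_X,r_Y)$, it has the precondition $\mathit{Call}_\theta(x)\wedge T_X(x)\wedge T_Y(x)\to A_\theta(x)$.

The input consists of $\mathit{Tok}(o)$, $\mathit{At}_{q_0}(o)$ and the facts $\mathit{Call}_\theta(o)$. The goal is $\exists x\,\mathit{At}_{q_f}(x)$. This problem has the required form.

*From a correct workflow to a legal history.* Let $uP_e$ be a prefix of a correct workflow. Consider the run of $u$ that performs only the chase, with two exceptions. The last edge procedure in $u$ also inserts $\mathit{Tok}(d)$ for a new value $d$, and the last reset of each $X$ also inserts $T_X(o)$.

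In this run, $\mathit{At}_q(d)$ holds only for the target $q$ of that last edge. The precondition of $P_e$ forces $e$ to start there. If $u$ has no edge procedure, the value $o$ forces $e$ to start at $q_0$. So the edge procedures spell a history.

By induction along the run, after $i$ edge procedures all its facts over the relations of the rules lie in $S_i$, once primes are erased. Here we use that an append reads only unprimed relations, which it cannot change. If $e$ tests $\theta$, its precondition therefore yields $A_\theta(o)\in S_n$, and the test passes by (4). Finally, the goal can hold only after an edge into $q_f$.

*From a legal history to a correct workflow.* Let $e_1\cdots e_n$ be legal and reach $q_f$. Put $Z=(P_{\rm free}P_{\rm copy})^N$ and take $ZP_{e_1}ZP_{e_2}\cdots ZP_{e_n}$. The preconditions on $\mathit{Tok}$ hold because $Z$ changes neither $\mathit{Tok}$ nor any $\mathit{At}_q$. The goal holds at the end.

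Consider any run up to a test $\theta=F(r_X,r_Y)$. The relation $\mathit{Call}_\theta$ is never in scope, so it contains only $o$. If $T_X(o)$ and $T_Y(o)$ hold, they have held since the last resets of $X$ and $Y$, because only resets have these relations in scope. By (4), $A_\theta(o)$ has a finite derivation, which uses no other $T$-facts. For large $N$, the postconditions force this derivation to be reproduced in the run. There are finitely many tests in the history, so one $N$ serves for all. ∎

**Routines.** We write equations as nondeterministic routines with variables holding times. A routine is translated by taking one function symbol for each control point, with the variables as parameters. Assignments become substitutions and choices become $\min$. The value of a routine is thus the least value returned by a finite execution, with calls evaluated recursively.

Every routine has a local variable $ok$, initially $0$. The command `check`$(\sigma)$ means $ok:=\max(ok,\sigma)$. The command `return` $\sigma$ returns $\max(ok,\sigma)$.

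**Arithmetic on rulers.** The *rulers* $U_0,\dots,U_h$ are registers over one letter that are never reset. Write $\mathrm{next}_j$ for the next-function of $U_j$. Let $p_j(t)$ be the number of appends to $U_j$ up to time $t$, with $p_j(\infty)=\infty$. This function is monotone, and $p_j(\mathrm{next}_j(t))\ge p_j(t)+1$.

A history is *$j$-bounded* if $|U_i|\le L_i$ for all $i\le j$. It is *$j$-exact* if $|U_i|=L_i$ for all $i\le j$ and these rulers were written one after another in increasing order. A *$j$-time* is $0$ or the time of an append to one of $U_0,\dots,U_j$.

We define functions $\mathrm{Add}_j$, routines $\mathrm{Exp}_j$, and macros $\mathrm{dec}_j$, where $j\ge1$ in the recursive clauses. A macro is expanded in place. It has fresh auxiliary variables and uses the variable $ok$ of its caller. Every `repeat` runs any number of times.

```
Add_0(x) = next_0(x)
Add_j(x) = Exp_j(x, Add_{j-1}(0))

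Exp_j(x,v):  either { check(Add_{j-1}(v)); return next_j(x) }
             or     { dec_{j-1}(v); return Exp_j(Exp_j(x,v), v) }

dec_0(x):    check(x); x := 0

dec_j(x):    y := 0; v := Add_{j-1}(0)
             repeat { dec_{j-1}(v)
                      either x := Exp_j(x,v) or y := Exp_j(y,v) }
             check(Add_{j-1}(v)); check(x); x := y
```

**Lemma 3.** On a $j$-bounded history:

(a) $p_j(\mathrm{Add}_j(x))\ge p_j(x)+L_j$ and, for $j\ge1$, $p_j(\mathrm{Exp}_j(x,v))\ge p_j(x)+2^{p_{j-1}(v)}$.

(b) An execution of $\mathrm{dec}_j(x)$ that leaves $ok$ finite starts with finite $x$ and lowers $p_j(x)$ by at most one.

On a $j$-exact history:

(c) Let $x$ be a $j$-time and $v$ a $(j-1)$-time. If the right-hand side of an inequality in (a) is at most $L_j$, then equality holds and the function value is a $j$-time.

(d) If $x$ is a $j$-time with $p_j(x)\ge1$, some execution of $\mathrm{dec}_j(x)$ lowers $p_j(x)$ by exactly one, leaves a $j$-time in $x$, and checks only $j$-times.

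*Proof.* We use induction on $j$. The case $j=0$ follows from $L_0=1$. Let $j\ge1$. By (a) for $j-1$, the value $\mathrm{Add}_{j-1}(v)$ can be finite only if $p_{j-1}(v)=0$.

(a) Use induction on the depth of recursion in $\mathrm{Exp}_j$. We may assume that $ok$ stays finite. In the first branch $p_{j-1}(v)=0$, and $p_j$ increases by at least one. In the second branch $p_{j-1}(v)$ drops by at most one, so each of the two calls adds at least half of the required amount. The bound for $\mathrm{Add}_j$ follows from $p_{j-1}(\mathrm{Add}_{j-1}(0))\ge L_{j-1}$.

(b) The number $p_{j-1}(v)$ starts at $L_{j-1}$ or more, ends at $0$, and drops by at most one per round. So for every $i<L_{j-1}$, some round calls $\mathrm{Exp}_j$ with $p_{j-1}(v)=i$. By (a), the loop increases $p_j(x)+p_j(y)$ by at least $\sum_{i<L_{j-1}}2^i=L_j-1$. The final check gives $p_j(x)\le L_j$. Hence the original $x$ was finite, and $p_j(y)$ is at least its original position minus one.

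(c) Use induction on $p_{j-1}(v)$. Take the first branch if it is $0$. Otherwise take the second branch, with the execution given by (d) for $j-1$. In both cases $ok$ is a $(j-1)$-time. By exactness it precedes all appends to $U_j$, so $p_j(ok)=0$ and it does not affect the position of the result. This execution attains the bound in (a). The value is a $j$-time because every operation involved maps $j$-times to $j$-times or $\infty$. The claim for $\mathrm{Add}_j$ follows.

(d) Let $p=p_j(x)$, so that $0\le L_j-p\le L_j-1$. Run $L_{j-1}$ rounds with exact decrements. In the round where $p_{j-1}(v)=i$, advance $x$ if bit $i$ of $L_j-p$ is set, and advance $y$ otherwise. By (c), the loop ends with $p_j(x)=L_j$ and $p_j(y)=p-1$, and all checked values are $j$-times. ∎

**Comparing registers.** Let $\mathcal A$ be a finite automaton over pairs of letters. The *level-$j$ test* of $\mathcal A$ on registers $X,Y$ applies the following routine to $x=r_X$ and $y=r_Y$.

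```
v := Add_j(0)
follow any accepting path of the automaton; on a transition labelled (a,b) do
    { dec_j(v); x := next_{X,a}(x); y := next_{Y,b}(y) }
check(Add_j(v)); return max(x,y)
```

Suppose the history is $j$-bounded, $|X|,|Y|\le L_j$, and the test passes. By Lemma 3(a,b), the path has length at least $L_j$. Its two words are subwords of $X$ and $Y$, so they equal $X$ and $Y$. Thus

$$|X|=|Y|=L_j\quad\text{and}\quad\mathcal A\text{ accepts }(X,Y).\tag{5}$$

Conversely, on a $j$-exact history, (5) implies that the test passes, by Lemma 3(c,d).

**Bounding the rulers.** Take binary registers $C_j,D_j$ and define the following program fragments. Here `test_j` is a level-$j$ test. Equality and order of binary numbers of equal length are recognized by finite automata.

```
write_j(X):     reset X; fill_j(X)

fill_0(X):      append any letter to X

fill_{j+1}(X):  append any letter to X; write_j(C_j)
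                repeat { write_j(D_j); test_j C_j < D_j
                         write_j(C_j); test_j C_j = D_j
                         append any letter to X }
```

We use $\mathrm{fill}_j(X)$ only when $X$ is none of $U_i,C_i,D_i$ with $i<j$. We claim two properties, with no hypothesis on the history when $j=0$.

1. After a $(j-1)$-bounded history, a legal execution of $\mathrm{fill}_j(X)$ appends at most $L_j$ letters to $X$.
2. After a $(j-1)$-exact history, it can legally append any word of length $L_j$.

Both are clear for $j=0$. Consider $\mathrm{fill}_{j+1}$. By induction, $C_j$ and $D_j$ hold at most $L_j$ letters at each test, so (5) applies. Successive values of $C_j$ are therefore strictly increasing numbers with $L_j$ bits. There are at most $2^{L_j}-1$ rounds, and hence at most $L_{j+1}$ appends to $X$. After a $j$-exact history, counting from $0$ to $2^{L_j}-1$ is legal and appends exactly $L_{j+1}$ freely chosen letters.

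**The main program.** Encode configurations of $M$ as words of length $L_h$, marking the scanned cell with the state. Initial configurations, accepting configurations and the successor relation are recognized by automata of size polynomial in $M$. A test on one register uses that register twice.

```
fill_0(U_0); ...; fill_h(U_h)
write_h(X); test_h X is initial
repeat { write_h(Y); test_h Y is a successor of X
         write_h(X); test_h X = Y }
test_h X is accepting
```

By property 1, every legal history is $h$-bounded after the first line, and $X$ and $Y$ never hold more than $L_h$ letters. By (5), a legal history reaching the end describes an accepting computation in $L_h$ cells. Conversely, by property 2 the rulers can be written exactly, and any such computation can then be followed.

The program has size $2^{O(h)}\cdot|M|^{O(1)}$. With Lemma 2, this is an elementary reduction. ∎

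### A.9 Proof of Proposition 2

We reduce from reachability of a state $q_f$ in a two-counter machine started in $(q_0,0,0)$; compare the encoding in [13]. We may assume that each transition changes the state and acts on one counter.

Use a binary relation $E$, a unary relation $Z$, and unary relations $A_q,B_q$ for each state. The input is $\{Z(o),A_{q_0}(o),B_{q_0}(o)\}$, and the goal is $\exists x\exists y\,(A_{q_f}(x)\wedge B_{q_f}(y))$.

A transition from $q$ to $q'$ on the first counter becomes a procedure that may overwrite $A_{q'}$ and $B_{q'}$. Its postcondition consists of $B_q(x)\to B_{q'}(x)$ and one of the following:

- for an increment, $A_q(x)\to\exists y\,(E(x,y)\wedge A_{q'}(y))$;
- for a decrement, $A_q(y)\wedge E(x,y)\to A_{q'}(x)$;
- for a zero test, $A_q(x)\wedge Z(x)\to A_{q'}(x)$.

The second counter is symmetric.

If the machine reaches $(q,m,n)$, the corresponding workflow guarantees that $A_q$ and $B_q$ contain endpoints of $E$-walks from $o$ of lengths $m$ and $n$.

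Conversely, for any workflow consider the run in which each step empties its two overwritten relations and then chases, using a new value for each increment. In this run $E$ is a tree rooted at $o$, and each $A_q$ and $B_q$ has at most one element. By induction, whenever both are nonempty, $q$ and the depths of their elements form a reachable configuration. So the goal can be guaranteed only if $q_f$ is reachable. ∎

### A.10 Proof of Theorem 7

Call relations and their attributes *items*. Let $\mathcal S^*$ be the schema of $I$ extended with all items mentioned in $\Pi$ or $\alpha$. For a workflow $w$, let $\mathcal S_w$ be the schema of $I$ extended with the items mentioned in the postconditions of $w$.

**The static problem.** Pad all atoms to $\mathcal S^*$ with new variables, universal in bodies and existential in heads and CQs. This preserves frontier-guardedness. Add a unary relation $\mathit{Top}$ and a unary flag $H_e$ for each item $e$.

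Let $\kappa$ state that each relation of $I$ is the projection of its version in $\mathcal S^*$, that $\mathit{Top}$ is nonempty, and that $H_e$ is nonempty exactly when $e$ is in the schema of $I$. This is a GNFO sentence.

For each item $e$ mentioned in a postcondition, add $\mathit{Top}(x)\to H_e(x)$ to it. For each item $e$ mentioned in a precondition or goal, add the conjunct $\exists x\,H_e(x)$. Then drop the structure constraints. In the resulting problem, $w$ guarantees $\exists x\,H_e(x)$ exactly when $e$ is in $\mathcal S_w$.

**Comparing runs.** Call $w=P_1\cdots P_n$ *well typed* if, for each prefix $uP$, the schema $\mathcal S_u$ contains the relations in the scope of $P$ and those of their attributes that $\mathcal C_{\rm out}(P)$ mentions. Let $w$ be well typed.

Given a static run, project its $i$-th instance to $\mathcal S_{P_1\cdots P_i}$. The result is a dynamic run from $I$ whose last schema is $\mathcal S_w$.

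Conversely, take a dynamic run $J_0,\dots,J_n$. Its last schema extends $\mathcal S_w$. Project away all items outside $\mathcal S^*$, and choose an instance $K_n$ over $\mathcal S^*$ that projects onto $J_n$. Obtain $K_{i-1}$ from $K_i$ as follows. In each relation in the scope of $P_i$, keep only the tuples whose projections are in $J_{i-1}$. Leave the other relations unchanged. By downward induction, $K_i$ projects onto $J_i$. With the flags added, the $K_i$ form a static run from a model of $\kappa$.

So a well-typed workflow guarantees a condition dynamically exactly when it guarantees its translation statically. By induction on length, a workflow whose preconditions are guaranteed in either sense is well typed. The two problems therefore have the same correct workflows, and Theorem 5(a) applies. ∎
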